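\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Rank Required by Regularized ReLU-based Matrix Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-negative $n\times n$ matrix with a bounded number of nonzeros per row and column equals $\max(0,UV)$ for factors whose rank does not depend on $n$. Wang, Qu, Cui and Han added general regularizers on $U$ and $V$ to this decomposition. We determine how much rank the regularized model needs. Separable semi-algebraic regularizers with a small weight fall into exactly four classes, in which the required rank is bounded, of order $\log n/\log\log n$, of order $\log n$, or a power of $n$. In the last class, which contains the $l_1$ norm, we compute the limiting optimal value for the identity matrix. It is a step function of $\log r/\log n$, where $r$ is the rank, and it jumps only at reciprocals of integers. For $l_1$ regularization with weights $\eta_1,\eta_2$, the steps have a closed form. Outside a discrete set of weights, rank $r$ accommodates $\Theta(r^k)$ rows of the identity, for an explicit integer $k\sim1/(54\eta_1\eta_2)$. We extend the upper bound to all sparse matrices with a sharp constant, and we find the exponent for random regular matrices to leading order. We also prove that at every critical point of the $l_1$ model, the number of nonzero rows of $U$ is bounded by a polynomial in $r$, however large the matrix is.
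\end{abstract}

\section{Introduction}

Low-rank approximation describes a data matrix $M$ by a product $UV$ of two thin factors. It works poorly for many sparse matrices, the identity being the simplest example. For sparse non-negative data, Saul \cite{Saul22} proposed the nonlinear matrix decomposition (NMD)
\begin{equation}\label{eq:nmd}
M\approx\max(0,X),\qquad \operatorname{rank}(X)\le r,
\end{equation}
in which the rectified linear unit (ReLU) hides the negative entries of $X$. The saving can be very large: the identity $I_n$ has an exact decomposition \eqref{eq:nmd} with $r=3$ for every $n$.

Most algorithms for \eqref{eq:nmd} use a slack matrix $W$. Seraghiti et al.\ \cite{Seraghiti23} combined it with the factorization $X=UV$, and Gillis et al.\ \cite{GPS25} proved convergence results for that formulation. Wang et al.\ \cite{WCH24} added Tikhonov regularization. Wang, Qu, Cui and Han \cite{WQCH25} then introduced the general model
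\begin{equation}\label{eq:model}
\begin{aligned}
\min_{U,V,W}\ &\frac12\|W-UV\|_F^2+H_1(U)+H_2(V),\\
\text{s.t.}\ \ &\max(0,W)=M,
\end{aligned}
\end{equation}
where $U$ has $r$ columns. They proposed the $l_2$ norm, the $l_1$ norm and nonconvex penalties such as SCAD \cite{FanLi01} and MCP \cite{Zhang10} as choices of $H_1$ and $H_2$, and they developed a Bregman algorithm, NMD-AAPB, for \eqref{eq:model}.

The rank-three decomposition of $I_n$ is a motivating example in \cite{WQCH25}. However, its factors are very large: Saul et al.\ \cite{Saul26} observed that the standard rank-three matrix $X$ has nuclear norm of order $n^3$. A regularizer may therefore reject the solutions that make the ReLU useful. This raises the question studied here. \emph{How large must $r$ be for model \eqref{eq:model} to capture a fixed fraction of a sparse matrix, and how does the answer depend on $H_1$ and $H_2$?}

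The closest earlier results concern sign patterns and codes. Alon, Frankl and R\"odl \cite{AFR85} showed that a pattern with $d$ ones per row has sign rank at most $2d+1$. For representations with a fixed Euclidean margin, logarithmic dimension is sufficient by random projection \cite{BES02} and necessary by sphere packing \cite{Weller25}; sharper forms are given in \cite{BBKP26}. Our treatment of bounded and Tikhonov regularizers is a counterpart of these results for \eqref{eq:model}. Families of sparse vectors with restricted inner products have polynomial size \cite{DezaFrankl85,NelsonNguyen13}, and Maurey's method \cite{Pisier81} gives polynomial covering bounds for $l_1$ balls. These facts suggest polynomial growth under $l_1$ regularization, but they do not give its degree or the optimal value. In \eqref{eq:model}, the two factors differ, their entries have arbitrary signs and sizes, and errors can be traded against the penalty. To our knowledge, the rank required by \eqref{eq:model} has not been determined in the published literature. Table~\ref{tab:summary} summarizes the answer.

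\begin{table}[h]
\centering
\small
\caption{Rank needed to capture a fixed fraction of a sparse $n\times n$ matrix when the regularizer has a small fixed weight $\eta$ (Theorem~\ref{thm:class}).}\label{tab:summary}
\begin{tabular}{l|c}
\hline
Entrywise regularizer & Required rank\\\hline
Bounded on either factor ($l_0$ penalty, SCAD, MCP) & $\mathcal O(1)$\\\hline
$|t|^a$ with $a>2$ on both factors & $\Theta(\log n/\log\log n)$\\\hline
Tikhonov or Huber on both factors & $\Theta(\log n)$\\\hline
$l_1$ on one factor, Tikhonov on the other & $n^{\Theta(\eta^3)}$\\\hline
$l_1$, elastic net or $\log(1+|t|)$ on both factors & $n^{\Theta(\eta^2)}$\\\hline
\end{tabular}
\end{table}

\textbf{Contribution.} We measure the success of \eqref{eq:model} by its \emph{gain}, the amount by which it improves on the objective value at $U=0$, $V=0$.
\begin{itemize}
\item[(i)] \textbf{Classification:} Separable regularizers with power-law behavior at the origin fall into four classes. The class does not depend on the sparse matrix (Theorem~\ref{thm:class}).
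\item[(ii)] \textbf{Exact value:} For every regularizer in the polynomial class, and every weight, we find the limiting gain per row of $I_n$. It is constant on each range $n^{1/(s+1)}\ll r\ll n^{1/s}$ (Theorem~\ref{thm:stair}).
\item[(iii)] \textbf{Sharp constants:} For the $l_1$ norm, we bound the gain of any sparse matrix by $\mathcal O(r^s)$ under a sharp spectral condition on $s$. A similar bound holds for the number of nonzero rows at every critical point, and so applies whenever NMD-AAPB converges to one (Theorem~\ref{thm:l1}). For $d$-regular binary matrices, the exponent is asymptotically $d^2/(54\eta_1\eta_2)$ in the block-diagonal case and $d/(54\eta_1\eta_2)$ in the random case, and these are the two extremes (Theorem~\ref{thm:regular}).
\end{itemize}

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:construction} constructs decompositions with small penalty. Section~\ref{sec:rank} proves matching impossibility results. Section~\ref{sec:closed} derives the closed forms for the $l_1$ norm, which are evaluated in Section~\ref{sec:numerical}. Section~\ref{sec:conclusion} concludes.

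\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $t^\pm=\max(0,\pm t)$. For matrices, $\|\cdot\|_1$ is the entrywise $l_1$ norm and $\|\cdot\|_2$ is the spectral norm. The symbol $\circ$ denotes entrywise products and powers. The letters $c,C$ denote positive constants that do not depend on $n$, $r$ or $M$, and $\asymp$ means equality up to such constants.

\begin{definition}
A matrix $M\in[0,1]^{n\times n}$ is $d$-sparse if each row and each column has at most $d$ nonzero entries. It is $d$-regular if it is binary and all row and column sums equal $d$. The index sets of its positive and zero entries are $I_+$ and $I_0$.
\end{definition}

Throughout, $M$ is $d$-sparse for a fixed $d\ge1$. Minimizing the quadratic term of \eqref{eq:model} over $W$ gives, with $X=UV$,
\[
F(X)=\frac12\sum_{I_+}(M_{ij}-X_{ij})^2+R,\qquad R:=\frac12\sum_{I_0}(X_{ij}^+)^2 .
\]

\begin{definition}
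Let $H=H_1(U)+H_2(V)$. The gain of $(U,V)$ is
\[
\Delta(U,V)=\tfrac12\|M\|_F^2-F(UV)-H,
\]
and $\Delta_r(M)$ is its supremum over $U\in\mathbb R^{n\times r}$, $V\in\mathbb R^{r\times n}$. For $\theta\in(0,1)$, the required rank is
\[
r_\theta(M)=\inf\{r:\ \Delta_r(M)\ge\tfrac\theta2\|M\|_F^2\}.
\]
\end{definition}

Thus the optimal value of \eqref{eq:model} is $\frac12\|M\|_F^2-\Delta_r(M)$. The following assumption is in force throughout.

\begin{assumption}\label{ass:sep}
$H_1(U)=\sum_{i,l}h_1(|U_{il}|)$ and $H_2(V)=\sum_{l,j}h_2(|V_{lj}|)$, where $h_1,h_2:[0,\infty)\to[0,\infty)$ are nondecreasing and vanish exactly at $0$.
\end{assumption}

As is usual for scale-invariant models (see, e.g., \cite{CohenLeplat24}), we optimize out the relative scale of the factors.

\begin{definition}
For $x\ge0$ and $\delta>0$, let
\[
g(x)=\inf\{h_1(a)+h_2(b):\ a,b\ge0,\ ab=x\},\qquad \Gamma(\delta)=\inf_{0<x\le\delta}\frac{g(x)}x .
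\]
The regularizer is coercive if $h_1$ and $h_2$ are both unbounded. It is steep if it is coercive and $g(x)/x\to\infty$ as $x\downarrow0$.
\end{definition}

The function $g$ is nondecreasing and positive on $(0,\infty)$. If $h_1(t)\asymp t^{\alpha}$ and $h_2(t)\asymp t^{\beta}$ near $0$, with $\alpha,\beta>0$, then $g(x)\asymp x^p$ with $p=\alpha\beta/(\alpha+\beta)$. Indeed, $ab=x$ forces $a\ge x^{p/\alpha}$ or $b\ge x^{p/\beta}$, and both can hold with equality. If $h_1,h_2$ are semi-algebraic, the setting of the global convergence theorem in \cite{WQCH25}, then so is $g$. Its Puiseux expansion then gives $g(x)\asymp x^p$ near $0$ for some $p\ge0$.

Let $u_i$ be the $i$-th row of $U$ and $v_j$ the $j$-th column of $V$. Put
\[
x^{ij}=u_i\circ v_j,\qquad H_{ij}=H_1(u_i)+H_2(v_j),\qquad G_{ij}=M_{ij}X_{ij}-\tfrac12X_{ij}^2 .
\]
The definitions give
\begin{gather}
\Delta(U,V)=\sum_{I_+}G_{ij}-R-H,\qquad G_{ij}\le\min\{\tfrac12,X_{ij}^+\},\label{eq:gain}\\
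\sum_l g(|x^{ij}_l|)\le H_{ij},\qquad \sum_{I_+}H_{ij}\le dH.\label{eq:pen}
\end{gather}
In particular, $\Delta(U,V)\ge0$ implies $H+R\le dn/2$.

\begin{definition}
Let $x\in\mathbb R^r$, and let $\mathcal S$ be a nonempty family of subsets of $[r]$ that is closed under taking subsets. For an integer $s\ge0$, define
\[
\Sigma(x)=\sum_lx_l,\qquad E_{\mathcal S}(x)=\max_{S\in\mathcal S}\sum_{l\in S}x_l^+-\sum_lx_l^-,\qquad T_s(x)=\min_{|S|\le s}\sum_{l\notin S}x_l^+ .
\]
We write $E_s$ when $\mathcal S$ consists of all sets of size at most $s$. In that case $|\mathcal S|\le(r+1)^s$.
\end{definition}

We have $\Sigma=E_s+T_s$. Both $E_{\mathcal S}$ and $T_s$ are nondecreasing in each entry and $1$-Lipschitz in the $l_1$ norm. The condition $E_s(x)\le0$ says that the negative entries of $x$ outweigh any $s$ of its positive entries.

\subsection{Codes and polynomials}

The first lemma is Gilbert's bound \cite{Gilbert52}. The second is the polynomial construction of \cite{AFR85}, with prescribed values.

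\begin{lemma}\label{lem:code}
For integers $m>s\ge0$ and $q\ge1$, there are at least $q^{s+1}/\binom m{s+1}$ words in $[q]^m$, any two of which agree in at most $s$ positions.
\end{lemma}
\begin{proof}
Choose the words greedily. Each choice excludes at most $\binom m{s+1}q^{m-s-1}$ words.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $Z\subseteq[q]$ with $|Z|\le d$, and let $f:Z\to[0,A]$. There is a polynomial $P$ of degree at most $2d$ with $P=f$ on $Z$ and $P\le0$ on $[q]\setminus Z$, whose coefficients have modulus at most $2dA(q+1)^{3d}$.
\end{lemma}
\begin{proof}
The Lagrange interpolant $L$ of $f$ satisfies $|L|\le dAq^d$ on $[q]$, and its coefficients have modulus at most $dA(q+1)^d$. Take $P(z)=L(z)-dAq^d\prod_{y\in Z}(z-y)^2$.
\end{proof}

\section{Construction}\label{sec:construction}

Algorithm~\ref{alg} gives each column a codeword and lets each row test for the codewords in its support, as in the superimposed codes of Kautz and Singleton \cite{KS64}. Subtracting a constant makes every accidental match non-positive, so the ReLU removes it.

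\begin{algorithm}[ht]
\caption{An exact ReLU decomposition from a code}\label{alg}
\textbf{Input:} a $d$-sparse matrix $M$ and an integer $s\ge1$.\\
\textbf{Initialization:} set $m=3ds$ and $q=\lceil9d\,n^{1/(s+1)}\rceil$. Choose $\omega_1,\dots,\omega_n\in[q]^m$, any two of which agree in at most $s$ positions. Set $f_{it}(z)=0$ for all $i\in[n]$, $t\in[m]$, $z\in[q]$.
\begin{algorithmic}[1]
\For{$(i,j)\in I_+$}
\State Let $J_{ij}$ be the set of $t$ such that $\omega_j(t)\ne\omega_{j'}(t)$ for all $j'\ne j$ with $(i,j')\in I_+$.
\State Set $f_{it}(\omega_j(t))=(1+M_{ij})/|J_{ij}|$ for $t\in J_{ij}$.
\EndFor
\end{algorithmic}
\textbf{Output:} $X_{ij}=\sum_{t=1}^m\big(f_{it}(\omega_j(t))-1/m\big)$.
\end{algorithm}

\begin{proposition}\label{prop:exact}
Let $s,m,q$ be as in Algorithm~\ref{alg}. There is an exact decomposition $M=\max(0,UV)$ of each of the following kinds:
\begin{itemize}
\item[(i)] $r=2d+1$;
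\item[(ii)] $r=m(q+1)$ and $H\le2(d+1)mn\,g(1/s)$;
\item[(iii)] $r=m(2d+1)$ and $H\le2(2d+1)mn\,g\big(3(q+1)^{5d}/s\big)$.
\end{itemize}
\end{proposition}
\begin{proof}
For (i), apply Lemma~\ref{lem:poly} on $[n]$ to the positive entries of row $i$. Let $u_i$ be the coefficient vector, and let $v_j=(1,j,\dots,j^{2d})$.

The words in Algorithm~\ref{alg} exist by Lemma~\ref{lem:code}, since $\binom m{s+1}\le(9d)^{s+1}$. We have $|J_{ij}|\ge m-(d-1)s\ge2ds$, so $0\le f_{it}\le1/(ds)$. If $(i,j)\in I_+$, then $f_{it}(\omega_j(t))=0$ for $t\notin J_{ij}$, and hence $X_{ij}=M_{ij}$. If $(i,j)\in I_0$, at most $ds$ of the terms $f_{it}(\omega_j(t))$ are nonzero, and hence $X_{ij}\le0$.

Suppose that every $u_i$ and $v_j$ has at most $K$ nonzeros, and that $\max|U_{il}|\cdot\max|V_{lj}|\le x$. Choose $ab=x$ with $h_1(a)+h_2(b)\le2g(x)$. Rescaling $(U,V)$ to $(\lambda U,V/\lambda)$ makes the entries at most $a$ and $b$ in modulus, so that $H\le2Kn\,g(x)$.

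For (ii), index the inner dimension by $(t,z)\in[m]\times\{0,\dots,q\}$. For $z\ge1$, put $U_{i,(t,z)}=f_{it}(z)$ and $V_{(t,z),j}=\mathbf 1[\omega_j(t)=z]$. Put $U_{i,(t,0)}=-1/m$ and $V_{(t,0),j}=1$. Then $UV=X$, and we may take $K=(d+1)m$ and $x=1/s$.

For (iii), apply Lemma~\ref{lem:poly} to $f_{it}$ on $Z=\{\omega_j(t):(i,j)\in I_+\}$, obtaining $P_{it}$. Replacing $f_{it}$ by $P_{it}$ leaves $X$ unchanged on $I_+$ and does not increase it on $I_0$. Let $u_i$ list the coefficients of the $m$ polynomials $P_{it}-1/m$, and let $v_j$ list the corresponding powers of $\omega_j(t)$. The entries have modulus at most $3(q+1)^{3d}/s$ and $q^{2d}$, respectively.
\end{proof}

\subsection{Construction for the identity}

For $M=I_n$, the weights placed on a codeword can be optimized. For a real vector $x$ of any finite length, and $s\ge0$, define
\begin{equation}\label{eq:gamma}
\varphi(x)=\Sigma(x)-\tfrac12\Sigma(x)^2-\sum_lg(|x_l|),\qquad \gamma_s=\sup\{\varphi(x):\ E_s(x)\le0\}.
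\end{equation}
Then $\frac12\ge\gamma_0\ge\gamma_1\ge\dots\ge0$.

\begin{proposition}\label{prop:id}
If $E_s(x)\le0$ and $\varphi(x)>0$, there are $c,r_0>0$, depending on $x$ and $s$, such that
\[
\Delta_r(I_n)\ge\varphi(x)\min\{n,c\,r^{s+1}\}\qquad\text{for all $n$ and all $r\ge r_0$.}
\]
\end{proposition}
\begin{proof}
Let $r_0$ be the length of $x$, and let $x_1,\dots,x_m$ be its positive entries. Since $T_s(x)\ge\Sigma(x)>0$, we have $m>s$. Put $q=\lfloor r/r_0\rfloor$, and take $N=\min\{n,\lceil2^{-m}q^{s+1}\rceil\}$ words $\omega_i$ from Lemma~\ref{lem:code}.

Write $x_t=a_tb_t$. For $i\le N$ and $t\le m$, give $u_i$ and $v_i$ the values $a_t$ and $b_t$ in coordinate $(t,\omega_i(t))$. For each $t>m$, give them these values in one coordinate shared by all $i\le N$. All other entries are zero, and at most $r$ coordinates are used. For distinct $i,j\le N$, we get $X_{ii}=\Sigma(x)$ and $X_{ij}\le E_s(x)\le0$. Optimizing over $a_t,b_t$ gives $\Delta_r(I_n)\ge N\varphi(x)$.
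\end{proof}

\section{Rank analysis}\label{sec:rank}

Proposition~\ref{prop:id} uses the condition $E_s(x)\le0$ to serve about $r^{s+1}$ rows. Our main lemma is a converse: with a steep regularizer, any factorization that serves many more than $r^s$ rows must nearly satisfy this condition. Grouping vectors by their largest coordinates is an idea used in \cite{NelsonNguyen13}. Here the remaining coordinates could cancel the resulting overlap, and estimating them by norms would lose the exact constant. We control them by a random labeling, in the spirit of the random partitions of Erd\H{o}s and Kleitman \cite{EK68}.

\begin{lemma}\label{lem:main}
Let the regularizer be steep, and let $\varepsilon\in(0,1]$. There is $C=C(h_1,h_2,d,\varepsilon)$ such that, for all $U$, $V$ and $\mathcal S$, all but at most $C|\mathcal S|+\varepsilon(H+R)$ entries $(i,j)\in I_+$ satisfy
\begin{equation}\label{eq:ordinary}
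H_{ij}\le d/\varepsilon\qquad\text{and}\qquad E_{\mathcal S}(x^{ij})<\varepsilon .
\end{equation}
\end{lemma}

We call an entry of $I_+$ \emph{ordinary} if it satisfies \eqref{eq:ordinary}.

\begin{proof}
Put $B=d/\varepsilon$. By \eqref{eq:pen}, at most $\varepsilon H$ entries of $I_+$ have $H_{ij}>B$. Let $\mathcal E$ be the set of entries of $I_+$ with $H_{ij}\le B$ and $E_{\mathcal S}(x^{ij})\ge\varepsilon$. We must show that $|\mathcal E|\le C|\mathcal S|+\varepsilon R$. Only rows and columns that meet $\mathcal E$ are considered below.

\emph{Step 1: rounding.} By coercivity, the entries of these vectors $u_i,v_j$ are bounded in modulus by a constant $A$. By steepness, there is $\delta>0$ with $2B/\Gamma(\delta)\le\varepsilon/8$. Put $\tau=\delta/A$. Each vector has at most $K=\lceil B/\min\{h_1(\tau),h_2(\tau)\}\rceil$ entries of modulus at least $\tau$. Round these toward zero to multiples of $\varepsilon/(16AK)$, and replace all other entries by zero. The resulting vectors $\tilde u_i,\tilde v_j$ take values in a finite set $\mathcal G$ that depends only on $h_1,h_2,d,\varepsilon$. For every such row $i$ and column $j$,
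\begin{equation}\label{eq:round}
\|u_i\circ v_j-\tilde u_i\circ\tilde v_j\|_1\le\varepsilon/4 .
\end{equation}
Indeed, a product with a factor smaller than $\tau$ has modulus at most $\delta$. By \eqref{eq:pen}, these products have total modulus at most $H_{ij}/\Gamma(\delta)\le2B/\Gamma(\delta)\le\varepsilon/8$. There are at most $K$ other products, and each changes by at most $\varepsilon/(8K)$.

\emph{Step 2: labeling.} For $e=(i,j)\in\mathcal E$, let $Z_e$ be the union of the supports of $\tilde u_i$ and $\tilde v_j$, so $|Z_e|\le2K$. Give each $l\in[r]$ an independent uniform label $(a_l,b_l)\in\mathcal G^2$. Call $e$ consistent if $(\tilde u_{i,l},\tilde v_{j,l})=(a_l,b_l)$ for all $l\in Z_e$. This has probability at least $|\mathcal G|^{-4K}$. Fix a labeling for which the number $N$ of consistent entries is at least $|\mathcal G|^{-4K}|\mathcal E|$, and put $z_l=a_lb_l$.

\emph{Step 3: counting.} For each consistent $e=(i,j)$, choose $S_e\in\mathcal S$ attaining the maximum in $E_{\mathcal S}(\tilde u_i\circ\tilde v_j)$. Since $\mathcal S$ is closed under subsets, we may take $S_e\subseteq Z_e$. Let $e=(i,j)$ and $e'=(i',j')$ be consistent, with $S_e=S_{e'}$. Then $S_e\subseteq Z_e\cap Z_{e'}$, and \eqref{eq:round} gives
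\[
\langle\tilde u_i,\tilde v_{j'}\rangle=\sum_{l\in Z_e\cap Z_{e'}}z_l\ \ge\ \sum_{l\in S_e}z_l^+-\sum_{l\in Z_e}z_l^-=E_{\mathcal S}(\tilde u_i\circ\tilde v_j)\ge\frac{3\varepsilon}4 .
\]
By \eqref{eq:round} again, $X_{ij'}\ge\varepsilon/2$.

By the Cauchy--Schwarz inequality, there are at least $N^2/|\mathcal S|$ such ordered pairs $(e,e')$. At most $d^2N$ of them have $(i,j')\in I_+$. Each position $(i,j')$ arises from at most $d^2$ pairs, and at most $8R/\varepsilon^2$ positions in $I_0$ have $X_{ij'}\ge\varepsilon/2$. Hence
\[
\frac{N^2}{|\mathcal S|}\le d^2N+\frac{8d^2R}{\varepsilon^2},\qquad\text{so}\qquad N\le d^2|\mathcal S|+\frac d\varepsilon\sqrt{8|\mathcal S|R}.
\]
Multiplying by $|\mathcal G|^{4K}$ and applying the arithmetic--geometric mean inequality gives $|\mathcal E|\le C|\mathcal S|+\varepsilon R$.
\end{proof}

The first consequence is a bound on the gain that does not involve $n$.

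\begin{proposition}\label{prop:collapse}
If the regularizer is steep and $s\ge1$ satisfies $\Gamma(1/s)>d$, then $\Delta_r(M)\le Cr^s$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:main} to $E_s$, with $\varepsilon\le1/s$ so small that $d/\Gamma(1/s)+\varepsilon\le1$. For an ordinary entry and $x=x^{ij}$, we claim that
\[
G_{ij}\le\sum_l\min\{x_l^+,1/s\}\le H_{ij}/\Gamma(1/s).
\]
The second inequality follows from \eqref{eq:pen} and the monotonicity of $g$. The first follows from \eqref{eq:gain} if no entry of $x$ exceeds $1/s$, or if at least $s$ entries do. In the remaining case, the sum is at least $T_s(x)+1/s\ge X_{ij}^+$. This proves the claim. Every other entry has $G_{ij}\le\frac12$, so
\[
\Delta(U,V)\le\frac{dH}{\Gamma(1/s)}+Cr^s+\varepsilon(H+R)-H-R\le Cr^s.\qedhere
\]
\end{proof}

\begin{theorem}[Classification of regularizers]\label{thm:class}
Fix $d$, $\mu>0$, $\theta\in(0,1)$ and $h_1,h_2$. If $(h_1,h_2)$ is coercive, assume that $g(x)\asymp x^p$ near $0$ for some $p\ge0$. There is $\eta_0>0$ such that the following holds for the regularizer $\eta H_1+\eta H_2$ whenever $0<\eta\le\eta_0$, $n\ge n_0(\eta)$, and $M$ is $d$-sparse with $\|M\|_F^2\ge\mu n$.
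\begin{itemize}
\item[(i)] If $h_1$ or $h_2$ is bounded, then $r_\theta(M)\le2d+1$.
\item[(ii)] In the coercive case with $p>1$, $r_\theta(M)\asymp\log n/\log\log n$.
\item[(iii)] In the coercive case with $p=1$, $r_\theta(M)\asymp\log n$.
\item[(iv)] In the coercive case with $p<1$,
\[
n^{c\,\eta^{1/(1-p)}}\le r_\theta(M)\le n^{C\eta^{1/(1-p)}} .
\]
\end{itemize}
The constants in (ii) and (iii) may depend on $\eta$. Those in (iv) do not.
\end{theorem}
\begin{proof}
In this proof, $H$, $H_{ij}$, $g$ and $\Gamma$ do not include the weight $\eta$.

\emph{Upper bounds.} It suffices to find an exact decomposition with $\eta H\le(1-\theta)\mu n/2$.

For (i), suppose that $h_1$ is bounded; the other case is symmetric. Rescale the factors in Proposition~\ref{prop:exact}(i) so that $|V_{lj}|\le1$. Then $H\le(2d+1)(\sup h_1+h_2(1))n$.

For (ii), use Proposition~\ref{prop:exact}(iii) with $s=\lceil L\log n/\log\log n\rceil$, where $L>5dp/(p-1)$ is fixed. Then $q=\mathcal O((\log n)^{1/L})$, the argument of $g$ tends to zero, and $H/n=\mathcal O(s^{1-p}(\log n)^{5dp/L})\to0$.

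For (iii) and (iv), Proposition~\ref{prop:exact}(ii) gives $r=\mathcal O(sn^{1/(s+1)})$ and $H\le Cs^{1-p}n$. In (iii), take $s=\lceil\log n\rceil$. In (iv), take $s=\lfloor(c'/\eta)^{1/(1-p)}\rfloor$ for a small constant $c'$, so that $r\le n^{1/s}$ for large $n$.

\emph{Lower bound in (iv).} We have $\eta\Gamma(1/s)\ge c\eta s^{1-p}>d$ for $s=\lceil(C'/\eta)^{1/(1-p)}\rceil$ and a large constant $C'$. Proposition~\ref{prop:collapse} gives $\theta\mu n/2\le C_\eta\, r_\theta(M)^s$. Thus $r_\theta(M)\ge n^{1/(2s)}$ for large $n$.

\emph{Lower bounds in (ii) and (iii).} Let $r=r_\theta(M)$ and $\lambda=\theta\mu/4$, and choose $(U,V)$ with gain at least $\lambda n$. Then $\eta H+R\le dn/2$. By \eqref{eq:gain}, at least $\lambda n$ entries of $I_+$ have $X_{ij}\ge\xi:=\lambda/(2d)$. By \eqref{eq:pen}, at most $\lambda n/2$ of them have $H_{ij}>B:=d^2/(\eta\lambda)$. From the others, greedily select $N\ge\lambda n/(4d)$ entries in distinct rows and columns. Let $Y$ be the $N\times N$ submatrix of $X$ with these entries on its diagonal.

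By coercivity, the corresponding vectors $u_i,v_j$ have entries bounded by a constant $A$, and $g(x)\ge cx^p$ on $[0,A^2]$. H\"older's inequality and \eqref{eq:pen} now give $|Y_{ab}|\le Cr^{1-1/p}$ for all $a,b$. The rows of $Y$ span a space of dimension at most $r$. By the volume bound for covering numbers, they can be divided into
\[
Q\le(1+8Cr^{1-1/p}/\xi)^r
\]
classes of $l_\infty$ diameter at most $\xi/2$. If rows $a$ and $b$ lie in the same class, then $Y_{ab}\ge Y_{bb}-\xi/2\ge\xi/2$. Therefore $N^2/Q\le dn+8R/\xi^2=\mathcal O(n)$, and $Q\ge cn$. Taking logarithms gives both lower bounds.
\end{proof}

For the identity, the polynomial class can be solved exactly, with no restriction on the weight.

\begin{theorem}[Optimal value for the identity]\label{thm:stair}
Let the regularizer be steep, and let $\gamma_s$ be given by \eqref{eq:gamma}.
\begin{itemize}
\item[(i)] Fix $s\ge0$. If $n\to\infty$, $r^s/n\to0$ and $r^{s+1}/n\to\infty$, then $\Delta_r(I_n)/n\to\gamma_s$.
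\item[(ii)] If $s\ge1$ and $\gamma_s<\theta/2<\gamma_{s-1}$, then $r_\theta(I_n)\asymp n^{1/s}$.
\item[(iii)] We have $\gamma_s=0$ for all sufficiently large $s$.
\end{itemize}
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:stable}
E_s(x)<\varepsilon\quad\Longrightarrow\quad\varphi(x)\le\gamma_s+\varepsilon+2\sqrt\varepsilon+1/\Gamma(\sqrt\varepsilon).
\end{equation}
We may assume that $\varphi(x)>0$, so $0<\Sigma(x)<2$ and $\sum_lg(|x_l|)\le\frac12$. Let $P$ be the sum of the $s$ largest values $x_l^+$, and let $Q=\sum_lx_l^-$. If $P\le Q$, there is nothing to prove. Otherwise $s\ge1$ and $0<P-Q<\varepsilon$.

Obtain $x'$ by multiplying the positive entries of $x$ by $Q/P$. Then $E_s(x')=0$, the penalty does not increase, and $0\le\Sigma(x')\le\Sigma(x)$. Since $t-t^2/2$ is $1$-Lipschitz on $[0,2]$,
\[
\varphi(x)-\gamma_s\le\Sigma(x)-\Sigma(x')=\frac{P-Q}P\sum_lx_l^+ .
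\]
If $P\ge\sqrt\varepsilon$, the right side is at most $\varepsilon(2+P)/P\le\varepsilon+2\sqrt\varepsilon$. If $P<\sqrt\varepsilon$, every positive entry is below $\sqrt\varepsilon$, so $\sum_lx_l^+\le1/\Gamma(\sqrt\varepsilon)$. This proves \eqref{eq:stable}.

For $M=I_n$, \eqref{eq:gain} and \eqref{eq:pen} give $\Delta(U,V)\le\sum_i\varphi(x^{ii})$. If the gain is non-negative, Lemma~\ref{lem:main} shows that all but $Cr^s+\varepsilon n$ terms are covered by \eqref{eq:stable}. The other terms are at most $\frac12$. Since $\Gamma(\sqrt\varepsilon)\to\infty$ as $\varepsilon\to0$, for every $\delta>0$ there is $C_\delta$ with
\begin{equation}\label{eq:upper}
\Delta_r(I_n)\le(\gamma_s+\delta)n+C_\delta r^s .
\end{equation}
Part (i) follows from \eqref{eq:upper}, Proposition~\ref{prop:id} and $\Delta_r\ge0$. Part (ii) follows from \eqref{eq:upper} and Proposition~\ref{prop:id} with $s-1$ in place of $s$. For (iii), let $s$ be so large that $\Gamma(1/s)>1$. If $\gamma_s>0$, Propositions~\ref{prop:id} and~\ref{prop:collapse} would contradict each other for $n=r^{s+1}$ and large $r$.
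\end{proof}

\begin{remark}
Every upper bound on the gain remains valid when a non-negative term is added to the regularizer. This covers the addition of a graph Laplacian term, a non-negativity constraint or a hard sparsity constraint, all of which appear in \cite{WQCH25}.
\end{remark}

\section{Closed-form solutions}\label{sec:closed}

We now take $H_1(U)=\eta_1\|U\|_1$ and $H_2(V)=\eta_2\|V\|_1$, which is case (iii) in \cite[Table~2]{WQCH25}. Put $\eta=\sqrt{\eta_1\eta_2}$. Rescaling $(U,V)$ to $(\lambda U,V/\lambda)$ reduces the problem to $\eta_1=\eta_2=\eta$, and it preserves supports and criticality. We therefore assume equal weights. The regularizer is steep, with $g(x)=2\eta\sqrt x$. Define
\[
\sigma(x)=\sum_l\sqrt{|x_l|},\qquad \kappa=\Big(\frac23\Big)^{3/2},\qquad c_s=\min_{m\in\{1,2,\dots\}}\frac{m+s+\sqrt s}{\sqrt m}.
\]
The identity $(m+w)^2/m=4w+(m-w)^2/m$ shows that
\begin{equation}\label{eq:cs}
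4(s+\sqrt s)\le c_s^2\le4(s+\sqrt s)+1,
\end{equation}
so $1=c_0<c_1<\cdots$. We also use the elementary inequality
\begin{equation}\label{eq:half}
at-\tfrac12t^2\le\kappa a^{3/2}\sqrt{t^+}\qquad(a\ge0,\ t\in\mathbb R),
\end{equation}
which is an equality at $t=2a/3$. It is the threshold condition of half thresholding \cite{Xu12}. Part (i) below is a known sharp form of Stechkin's inequality \cite[Theorem~2.5]{FR13}.

\begin{proposition}\label{prop:closed}
Let $s\ge0$.
\begin{itemize}
\item[(i)] For every $x$, $\sigma(x)\ge2\sqrt{s\,T_s(x)}$.
\item[(ii)] If $E_s(x)\le0$, then $\sigma(x)\ge c_s\sqrt{\Sigma(x)^+}$. Equality is attained for each value $\Sigma(x)\ge0$.
\item[(iii)] The values in Theorem~\ref{thm:stair} are
\[
\gamma_s=\max_{t\ge0}\Big\{t-\frac{t^2}2-2\eta c_s\sqrt t\Big\}.
\]
We have $\gamma_s>0$ if and only if $\eta^2c_s^2<2/27$. In that case the maximizer is $t=w^2$, where $w$ is the largest root of $w^3-w+\eta c_s=0$.
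\end{itemize}
\end{proposition}
\begin{proof}
Let $a_1\ge a_2\ge\cdots$ be the numbers $\sqrt{x_l^+}$, padded with zeros if needed. Put $a=a_{s+1}$ and $y=(a_l)_{l>s}$. Then $T_s(x)=\|y\|_2^2\le a\|y\|_1$ and $\sigma(x)\ge sa+\|y\|_1\ge2\sqrt{sa\|y\|_1}$, which gives (i).

If $E_s(x)\le0$, the negative entries have total modulus at least $sa^2$, so they add at least $a\sqrt s$ to $\sigma(x)$. Since $\Sigma(x)\le T_s(x)$, it suffices to prove
\[
(s+\sqrt s)a+\|y\|_1-c_s\|y\|_2\ge0 .
\]
For fixed $a$, the left side is concave in $y$ on the cube $0\le y_l\le a$. At a vertex with $m$ nonzero coordinates, it equals $a(s+\sqrt s+m-c_s\sqrt m)\ge0$. For equality in (ii), let $m$ attain $c_s$, and take $m+s$ entries equal to $t/m$ and one entry equal to $-st/m$.

Part (iii) follows from (ii), from \eqref{eq:half} with $a=1$, and from differentiation in $w=\sqrt t$.
\end{proof}

The same constants control all sparse matrices and all critical points. As in \cite{WQCH25}, a critical point is one at which the limiting subdifferential of the objective of \eqref{eq:model}, including the indicator of the constraint, contains zero.

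\begin{theorem}[Minimizers and critical points of the $l_1$ model]\label{thm:l1}
Let $M$ be $d$-sparse with $\|M^{\circ3/2}\|_2\le\rho$; one may always take $\rho=d$. Let $s\ge0$. The constants below depend only on $d,\rho,\eta,s$.
\begin{itemize}
\item[(i)] If $\eta^2c_s^2>2\rho^2/27$, then $\Delta(U,V)\le Cr^s-cH$ for all $U,V$. At every global minimizer, at most $Cr^s$ rows of $U$ and columns of $V$ are nonzero.
\item[(ii)] If $\eta^2c_s^2>4\rho^2/27$, then at every critical point, at most $Cr^s$ rows of $U$ and columns of $V$ are nonzero.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:main} to $E_s$, and write $\sigma_{ij}=\sigma(x^{ij})$. For an ordinary entry, append $-\varepsilon$ to $x^{ij}$ and use Proposition~\ref{prop:closed}(ii). This gives $c_s\sqrt{(X_{ij}-\varepsilon)^+}\le\sigma_{ij}+\sqrt\varepsilon$, and hence $(X_{ij}^+)^{1/2}\le\sigma_{ij}/c_s+2\sqrt\varepsilon$. If $\sigma_{ij}\ge\varepsilon^{1/4}$, then \eqref{eq:half} yields
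\begin{equation}\label{eq:entry}
G_{ij}\le\big(\kappa M_{ij}^{3/2}/c_s+2\varepsilon^{1/4}\big)\sigma_{ij}.
\end{equation}
If $\sigma_{ij}<\varepsilon^{1/4}$, then \eqref{eq:entry} holds because $G_{ij}\le X_{ij}^+\le\sigma_{ij}^2$.

For any non-negative matrix $A$,
\[
\sum_{i,j}A_{ij}\sigma_{ij}=\sum_l\sum_{i,j}A_{ij}\sqrt{|U_{il}|}\sqrt{|V_{lj}|}\le\|A\|_2\frac{\|U\|_1+\|V\|_1}2=\frac{\|A\|_2H}{2\eta}.
\]
Apply this to $M^{\circ3/2}$ and to the indicator matrix of $I_+$, whose norm is at most $d$. With \eqref{eq:gain} and Lemma~\ref{lem:main}, we obtain
\[
\Delta(U,V)\le Cr^s-\Big(1-\frac{\kappa\rho}{2\eta c_s}-\frac{d\varepsilon^{1/4}}\eta-\varepsilon\Big)H .
\]
Since $\kappa^2/4=2/27$, the coefficient in parentheses is positive for small $\varepsilon$. This proves the inequality in (i). In particular, non-negative gain implies $H\le Cr^s$.

At a critical point, $W$ is the projection of $X$ onto the constraint set. Thus $D=W-X$ equals $M_{ij}-X_{ij}$ on $I_+$ and $-X_{ij}^+$ on $I_0$. The remaining conditions are $DV^T\in\eta\,\partial\|U\|_1$ and $U^TD\in\eta\,\partial\|V\|_1$. Taking inner products with $u_i$ and $v_j$ gives
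\begin{equation}\label{eq:critical}
\eta\|u_i\|_1=\sum_jD_{ij}X_{ij},\qquad \eta\|v_j\|_1=\sum_iD_{ij}X_{ij}.
\end{equation}
Summing, we find $H=2\langle D,X\rangle=\frac12\|M\|_F^2-F(2X)$. Hence $(\sqrt2U,\sqrt2V)$ has penalty $H$ and gain zero in the model with weight $\eta/\sqrt2$. Under the hypothesis of (ii), the inequality in (i) applies to that model and gives $H\le Cr^s$.

Global minimizers are critical, so it remains to count the nonzero rows at a critical point with $H\le Cr^s$. We have $D_{ij}X_{ij}\le0$ on $I_0$, and $D_{ij}X_{ij}\le|X_{ij}|\le\|u_i\|_1\|v_j\|_1$ on $I_+$. By \eqref{eq:critical}, $u_i\ne0$ implies
\[
\sum_{j:(i,j)\in I_+}\|v_j\|_1\ge\eta .
\]
The number of nonzero rows is therefore at most $d\|V\|_1/\eta\le dH/\eta^2$. The argument for columns is symmetric.
\end{proof}

The next theorem shows that the constant $2/27$ is optimal. It also shows that the exponent depends on the arrangement of the nonzeros, and not only on their number.

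\begin{theorem}[Regular matrices]\label{thm:regular}
Let $M$ be $d$-regular, and let $s\ge0$ be an integer. The constants $c$ and $r_0$ below depend only on $d,\eta,s$.
\begin{itemize}
\item[(i)] If $\eta^2c_s^2<2d/27$, then $\Delta_r(M)\ge c\min\{n,r^{s+1}\}$ for $r\ge r_0$.
\item[(ii)] Let $M$ be block diagonal with $d\times d$ all-ones blocks; for $d=1$ this is $I_n$. If
\[
c_{s}^2<\frac{2d^2}{27\eta^2}<c_{s+1}^2,
\]
then $\Delta_r(M)\asymp\min\{n,r^{s+1}\}$ for $r\ge r_0$.
\item[(iii)] Let $M$ be uniformly random among $d$-regular matrices. If $\eta\sqrt s\ge1+\sqrt{d/54}$ and $r^s/n\to0$, then $\Delta_r(M)/n\to0$ in probability.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $M$ has a block-diagonal submatrix with $N$ all-ones blocks of size $a\times b$. Take factors for $I_N$, repeat each row of $U$ $a$ times and each column of $V$ $b$ times, and fill the rest with zeros. The gain is $ab$ times the gain for $I_N$ with weights $(\eta/b,\eta/a)$. By Propositions~\ref{prop:id} and~\ref{prop:closed},
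\[
\eta^2c_s^2<2ab/27\quad\Longrightarrow\quad\Delta_r(M)\ge c\min\{N,r^{s+1}\}\quad(r\ge r_0).
\]
A greedy choice gives $N\ge n/d^2$ rows with disjoint supports, so $(a,b)=(1,d)$ proves (i). The choice $a=b=d$ gives the lower bound in (ii). The upper bound follows from Theorem~\ref{thm:l1}(i) and $\Delta_r(M)\le dn/2$.

For (iii), view $M$ as a bipartite graph whose vertices are the rows and columns.

\emph{Step 1: small sets span few edges.} We use the following standard fact. For each $\zeta>0$ there is $\beta>0$ such that, with probability tending to one, every set of $m\le\beta n$ vertices spans at most $(1+\zeta)m$ edges. To verify it, match the $dn$ row half-edges to the $dn$ column half-edges uniformly at random. The probability of failure is at most
\[
\sum_{1\le m\le\beta n}\binom{2n}m2^{dm}\Big(\frac mn\Big)^{(1+\zeta)m}\le\sum_{1\le m\le\beta n}\Big(2^{d+1}\mathrm e\,\Big(\frac mn\Big)^\zeta\Big)^m ,
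\]
which tends to zero if $2^{d+1}\mathrm e\,\beta^\zeta\le\frac12$. The matching gives a simple graph with probability tending to $\exp(-(d-1)^2/2)$ \cite{ONeil69}, and conditionally on this event the graph is uniform.

\emph{Step 2: a bound for each edge.} Fix $\varepsilon\in(0,1)$, and put $\tau=\eta\varepsilon^2/d$, $L=d/(2\eta\tau)$ and $\zeta=\varepsilon/L$. Assume that the conclusion of Step~1 holds. Let $\Delta(U,V)\ge0$, so that $H+R\le dn/2$.

For $l\in[r]$, give row $i$ the weight $|U_{il}|$ and column $j$ the weight $|V_{lj}|$. Let $Z_l$ be the set of vertices of weight at least $\tau$. Then $\sum_l|Z_l|\le Ln$, so $\mathcal D=\{l:|Z_l|>\beta n\}$ has at most $L/\beta$ elements. Apply Lemma~\ref{lem:main} with $\mathcal S=\{S:|S\setminus\mathcal D|\le s\}$. Since $|\mathcal S|\le2^{L/\beta}(r+1)^s=o(n)$, all but $\varepsilon dn/2+o(n)$ edges are ordinary.

Put $b=1/\sqrt s$, and define
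\[
\pi(w,w')=\begin{cases}ww',&\max\{w,w'\}<b,\\[2pt] \frac{\kappa b}2\min\{\sqrt{ww'},2b\},&\text{otherwise.}\end{cases}
\]
Then $0\le\pi\le b^2\le1$. We claim that every ordinary edge satisfies
\begin{equation}\label{eq:edge}
G_{ij}\le2\varepsilon+\sum_{l\notin\mathcal D:\ i,j\in Z_l}\pi(|U_{il}|,|V_{lj}|).
\end{equation}
By \eqref{eq:ordinary}, $X_{ij}$ is at most $\varepsilon$ plus $T_s$ of the restriction of $x^{ij}$ to $[r]\setminus\mathcal D$. The products with a factor smaller than $\tau$ have total modulus at most $\tau H_{ij}/\eta\le\varepsilon$. Among the indices in \eqref{eq:edge}, let $y$ collect the values $|x^{ij}_l|$ for which both weights are below $b$, and let $y'$ collect the others. Then
\[
X_{ij}\le2\varepsilon+\|y\|_1+T_s(y').
\]
On $[0,\infty)$, the function $t\mapsto\max_{t'\le t}(t'-t'^2/2)$ is nondecreasing, $1$-Lipschitz, and at most $\min\{\frac12,\kappa\sqrt t\}$. Hence
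\[
G_{ij}\le2\varepsilon+\|y\|_1+\min\Big\{\frac12,\kappa\sqrt{T_s(y')}\Big\}.
\]
The last term is at most $\frac{\kappa b}2\sum_l\min\{\sqrt{y'_l},2b\}$. Indeed, if at least $s$ entries of $y'$ exceed $4b^2$, this quantity is at least $\kappa>\frac12$. Otherwise, truncating the entries at $4b^2$ does not change $T_s(y')$, and Proposition~\ref{prop:closed}(i) applies. This proves \eqref{eq:edge}.

\emph{Step 3: summing over the edges.} Fix $l\notin\mathcal D$. By Step~1, a component with $m$ vertices of the graph induced on $Z_l$ can be reduced to a tree or a connected unicyclic graph by deleting at most $\zeta m$ edges. Over all $l$, the deleted edges contribute at most $\zeta Ln=\varepsilon n$ to the sums in \eqref{eq:edge}.

Assign each remaining edge to one of its endpoints, its owner, so that no vertex owns two edges. Let $w$ be the weight of the owner and $w'$ the weight of the other endpoint. Then
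\[
\pi(w,w')\le\begin{cases}\frac{\kappa b}4\big(\sqrt d\,w+w'/\sqrt d\big),&w<b\le w',\\[2pt] bw,&\text{otherwise.}\end{cases}
\]
A vertex of weight below $b$ appears in these bounds only as an owner. A vertex of weight at least $b$ appears at most once as an owner, with coefficient $b$, and at most $d$ other times, with coefficient $\kappa b/(4\sqrt d)$. Since $\kappa/4=1/\sqrt{54}$, the total coefficient of each weight is at most $b(1+\sqrt{d/54})\le\eta$.

Summing over $l$, the remaining edges contribute at most $\eta(\|U\|_1+\|V\|_1)=H$. By \eqref{eq:gain}, $\Delta(U,V)\le4d\varepsilon n+o(n)$, uniformly in $(U,V)$. As $\varepsilon$ is arbitrary, (iii) follows.
\end{proof}

\begin{remark}
By \eqref{eq:cs}, the exponent $s+1$ in (ii) is $(1+o(1))\,d^2/(54\eta_1\eta_2)$ as $d/\eta\to\infty$. By Theorem~\ref{thm:l1}, no $d$-sparse matrix has a larger one. For random matrices and $\eta\le1$, parts (i) and (iii) place the onset of a gain of order $n$ between ranks of order $n^{1/k_1}$ and $n^{1/k_2}$, where
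\[
k_1,\,k_2=\big(1+\mathcal O(d^{-1/2})\big)\frac d{54\,\eta_1\eta_2}\qquad(d\to\infty).
\]
Part (i) holds for every $d$-regular matrix, so random matrices are the hardest to leading order.
\end{remark}

\section{Numerical illustration}\label{sec:numerical}

Table~\ref{tab:values} evaluates the formulas of Proposition~\ref{prop:closed}. Its entries are limits as $n\to\infty$, not outputs of an algorithm.

\begin{table}[h]
\centering
\small
\caption{The $l_1$ model for $I_n$ in the range $n^{1/(s+1)}\ll r\ll n^{1/s}$, where $s=0$ means $r\gg n$. The number $2\gamma_s$ is the limiting gain as a fraction of $\frac12\|I_n\|_F^2$.}\label{tab:values}
\begin{tabular}{l|ccccccc}
\hline
$s$&0&1&2&3&4&5&6\\\hline
$c_s$&1&2.828&3.703&4.352&4.899&5.381&5.816\\
Least $\eta$ with $\gamma_s=0$&0.2722&0.0962&0.0735&0.0625&0.0556&0.0506&0.0468\\
$2\gamma_s$ at $\eta=0.05$&0.803&0.456&0.298&0.184&0.090&0.010&0\\\hline
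\end{tabular}
\end{table}

For $1/108<\eta_1\eta_2<2/27$, for instance $\eta_1=\eta_2=0.1$, Theorem~\ref{thm:regular} gives $\Delta_r(I_n)\asymp\min\{n,r\}$. Linear low-rank approximation achieves the same order, so the ReLU then improves the gain by at most a constant factor. For $\eta_1=\eta_2=0.05$, the gain has order $\min\{n,r^6\}$. For the weights $\eta_1=0.01$ and $\eta_2=0.015$ of the synthetic experiments in \cite{WQCH25}, the exponent is $113$. With weights that small, our bounds do not predict a collapse at practical sizes.

\section{Conclusion}\label{sec:conclusion}

We have determined how separable regularization changes the rank required by ReLU-based decomposition of sparse matrices. Bounded penalties keep the rank bounded, Tikhonov regularization makes it logarithmic, and the $l_1$ norm makes it polynomial. In particular, $l_1$ and SCAD lie at opposite ends of the classification, although they agree near the origin. For the identity we found the limiting optimal value under every steep regularizer. For the $l_1$ norm we obtained sharp exponents and a bound that holds at every critical point.

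The results assume fixed weights and a bounded number of nonzeros per row and column, and the constant in Lemma~\ref{lem:main} is large. We have not determined the limiting value inside the transition windows $r\asymp n^{1/s}$, the exact exponent for an arbitrary sparse matrix, or whether the constant $4/27$ for critical points is optimal.

\end{document}
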